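# On a short proof of the comparison theorem for calmness conditions in convex bilevel programming

Claude

*Autonomous unpublished manuscript*

*2020 Mathematics Subject Classification.* 90C30, 90C31, 49J53.

*Key words and phrases.* Bilevel programming, calmness, Aubin property, value function, sharp minimum, discrete obstacle problem.

**Abstract.** A theorem of Henrion and Surowiec separates two calmness conditions for bilevel programs whose lower level is convex, has twice continuously differentiable data and has a fixed feasible set. Suppose that a lower level solution satisfies the linear independence constraint qualification and the strong second-order sufficient condition, with fewer active constraints than lower level variables. Then the perturbed generalized equation has the Aubin property, while the value function constraint qualification fails. We give a short proof of both assertions which needs only the Karush-Kuhn-Tucker theorem and elementary calculus. The original assumption of a nonzero lower level gradient turns out to be superfluous. In the same setting, the argument also characterizes the value function constraint qualification at isolated lower level solutions.

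## 1 Introduction

We are concerned with bilevel programs

$$\min\{F(x,y)\mid y\in S(x)\},\tag{1}$$

where

$$S(x):=\arg\min_y\{f(x,y)\mid y\in C\},\qquad C:=\{y\in\mathbb R^m\mid g_i(y)\le 0\ \ (i=1,\dots,p)\}.\tag{2}$$

Throughout, $f:\mathbb R^n\times\mathbb R^m\to\mathbb R$ and $g_i:\mathbb R^m\to\mathbb R$ are twice continuously differentiable, and all $f(x,\cdot)$ and $g_i$ are convex. The upper level objective $F$ plays no role before Section 4.

The constraint $y\in S(x)$ can be expressed through the optimal value function, as in the partial calmness approach of Ye and Zhu [15], or through a generalized equation. Each description has its own calmness condition. Henrion and Surowiec ([6], Th. 3.12) proved that, under standard regularity assumptions and away from the corners of $C$, the condition for the generalized equation holds and the one for the value function does not. Their paper has become a reference for the restrictiveness of the value function approach; see [8].

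The proof in [6], which is the only one known to us, draws on several results of variational analysis. The positive assertion is taken from [13] (Cor. 5.1). The negative one combines Robinson's strong regularity theorem [10], the theorem of Klatte and Kummer on calmness of intersections [7], the Aubin property of regular inequality systems, and the equality of contingent and linearized cones for calm systems [5].

The proof given here uses none of these. It consists of two inequalities. The first is a quadratic growth estimate, obtained from a single Taylor expansion, and it yields the Aubin property. The second says that calmness of the value function constraint forces linear growth at the reference parameter. This is impossible at an isolated solution with too few active constraints.

The first step is assembled from known ideas. Uniform quadratic growth and its link to Lipschitz stability are treated by Bonnans and Shapiro [1] and by Drusvyatskiy and Lewis ([4], Prop. 2.2). Rockafellar [11] relates such stability to local strong convexity of an augmented Lagrangian. The exponential Lagrangian which we use for this purpose comes from the theory of multiplier methods [14], [9]. The second step uses an estimate for the difference of two objectives which is familiar from perturbation analysis [1], but we are not aware of an earlier statement of the resulting Proposition 3.2. This proposition removes the need for any Lipschitz estimate for $S$.

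## 2 Basic Concepts and Notation

The spaces $\mathbb R^n$ and $\mathbb R^m$ carry the Euclidean norm, and their product carries the sum norm $\|(x,y)\|=\|x\|+\|y\|$. The properties defined below do not depend on this choice. We write $\mathbb B(a,r)$ for a closed ball, $d(a,Q)$ for the distance to a set, $\operatorname{gr}$ for the graph, and $N_C$ for the normal cone of convex analysis, which is empty outside $C$.

**Definition 2.1.** *A multifunction $\Phi$ has the **Aubin property** at $(\bar a,\bar b)\in\operatorname{gr}\Phi$ if there are $\kappa>0$ and neighborhoods $\mathcal U$ of $\bar a$ and $\mathcal V$ of $\bar b$ with*

$$d(b,\Phi(a'))\le\kappa\|a-a'\|\qquad\forall a,a'\in\mathcal U\ \ \forall b\in\Phi(a)\cap\mathcal V.$$

*It is **calm** at $(\bar a,\bar b)$ if this is required for $a'=\bar a$ only.*

Let $\varphi(x):=\inf\{f(x,y)\mid y\in C\}$. The two multifunctions to be compared are

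$$K(u):=\{(x,y)\mid y\in C,\ f(x,y)-\varphi(x)\le u\},\tag{3}$$

$$M(v):=\{(x,y)\mid v\in\nabla_yf(x,y)+N_C(y)\}.\tag{4}$$

Both have the value $\operatorname{gr}S$ at zero. This set is closed, since it is described by $y\in C$ and $f(x,y)\le f(x,z)$ for all $z\in C$. From now on, a point $(\bar x,\bar y)\in\operatorname{gr}S$ is fixed.

**Definition 2.2** ([6], [15]). *The **value function constraint qualification** (VFCQ) holds at $(\bar x,\bar y)$ if $K$ is calm at $(0,\bar x,\bar y)$. The lower level problem has a **uniformly weak sharp minimum** around $(\bar x,\bar y)$ if, for some $\alpha>0$,*

$$f(x,y)-\varphi(x)\ge\alpha\,d(y,S(x))$$

*for all $(x,y)\in\mathbb R^n\times C$ near $(\bar x,\bar y)$.*

For $y\in C$ put $I(y):=\{i\mid g_i(y)=0\}$, and abbreviate $I:=I(\bar y)$. The **linear independence constraint qualification** (LICQ) holds at $y$ if the gradients $\nabla g_i(y)$, $i\in I(y)$, are linearly independent.

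We need two textbook facts. First, differentiation along segments in the convex set $C$ shows that

$$y\text{ is a local minimizer of }f(x,\cdot)-\langle v,\cdot\rangle\text{ on }C\ \Longrightarrow\ (x,y)\in M(v).\tag{5}$$

Second, the Karush-Kuhn-Tucker theorem (e.g., [12], Th. 6.14) states that, if LICQ holds at $y\in C$, then

$$N_C(y)=\Big\{\sum\nolimits_{i\in I(y)}\lambda_i\nabla g_i(y)\ \Big|\ \lambda_i\ge0\Big\}.\tag{6}$$

Under LICQ at $\bar y$ there is thus a unique $\bar\lambda\in\mathbb R^I_+$ with $\nabla_yf(\bar x,\bar y)+\sum_{i\in I}\bar\lambda_i\nabla g_i(\bar y)=0$.

**Definition 2.3.** *Let LICQ hold at $\bar y$. The **strong second-order sufficient condition** (SSOSC) holds at $\bar y$ if*

$$H:=\nabla_y^2f(\bar x,\bar y)+\sum\nolimits_{i\in I}\bar\lambda_i\nabla^2g_i(\bar y)$$

*is positive definite on the subspace $\{h\mid\bar\lambda_i\langle\nabla g_i(\bar y),h\rangle=0\ \ \forall i\in I\}$.*

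## 3 A comparison of the two calmness conditions

### 3.1 Quadratic growth

We begin with the only step in which second derivatives occur.

**Proposition 3.1.** *Let LICQ and SSOSC hold at $\bar y$. Then there are $c,r>0$ and a neighborhood $\mathcal W$ of $(0,\bar x,\bar y)$ such that every $(v,x,y)\in\mathcal W\cap\operatorname{gr}M$ satisfies*

$$f(x,z)\ge f(x,y)+\langle v,z-y\rangle+c\|z-y\|^2\qquad\forall z\in C\cap\mathbb B(y,r).\tag{7}$$

*Proof.* Define

$$E_{x,\lambda}(z):=f(x,z)+\sum\nolimits_{i\in I}\lambda_i\big(e^{g_i(z)}-1\big).$$

For $h\ne0$ we have

$$\langle h,\nabla^2E_{\bar x,\bar\lambda}(\bar y)h\rangle=\langle h,Hh\rangle+\sum\nolimits_{i\in I}\bar\lambda_i\langle\nabla g_i(\bar y),h\rangle^2>0.$$

Indeed, the first term is nonnegative by convexity, and by SSOSC it is positive whenever the second vanishes. By continuity, there are $c,r>0$ such that all eigenvalues of $\nabla^2E_{x,\lambda}$ are at least $2c$ on $\mathbb B(\bar y,2r)$ whenever $\|x-\bar x\|\le r$ and $\|\lambda-\bar\lambda\|\le r$.

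Let $(v,x,y)\in\operatorname{gr}M$ be close to $(0,\bar x,\bar y)$. Then $I(y)\subseteq I$, and the matrix $G$ with columns $\nabla g_i(y)$, $i\in I$, has full column rank. By (6), there is some $\lambda\in\mathbb R^I_+$ with

$$v=\nabla_yf(x,y)+G\lambda,\qquad\lambda_ig_i(y)=0\quad(i\in I).$$

This multiplier equals $(G^TG)^{-1}G^T(v-\nabla_yf(x,y))$, so it tends to $\bar\lambda$ as $(v,x,y)\to(0,\bar x,\bar y)$. (If $I=\emptyset$, there is no multiplier to consider.) Hence we can choose $\mathcal W$ so that $\|x-\bar x\|$, $\|y-\bar y\|$ and $\|\lambda-\bar\lambda\|$ are at most $r$ on $\mathcal W\cap\operatorname{gr}M$. Finally,

$$E_{x,\lambda}(y)=f(x,y),\qquad\nabla E_{x,\lambda}(y)=v,\qquad E_{x,\lambda}\le f(x,\cdot)\ \text{ on }C.$$

Taylor's formula for $E_{x,\lambda}$ at $y$ now gives (7). $\square$

### 3.2 Weak sharp minima and the value function constraint qualification

VFCQ bounds a distance to $\operatorname{gr}S$, and in measuring that distance the parameter is allowed to move. We show that, at $\bar x$, nothing is gained by moving it. The proof uses only that $C$ is closed and $f$ is continuously differentiable.

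**Proposition 3.2.** *If VFCQ holds at $(\bar x,\bar y)$, then there is some $\alpha>0$ such that*

$$f(\bar x,y)-f(\bar x,\bar y)\ge\alpha\,d(y,S(\bar x))\qquad\text{for all }y\in C\text{ near }\bar y.\tag{8}$$

*Proof.* Put $\psi(y):=f(\bar x,y)-f(\bar x,\bar y)$ and $\rho(y):=d((\bar x,y),\operatorname{gr}S)$. For $y\in C$ we have $\psi(y)\ge0$ and $(\bar x,y)\in K(\psi(y))$. By VFCQ and the continuity of $\psi$ and $\nabla_xf$, there are $\kappa,\varepsilon>0$ such that

$$\rho(z)\le\kappa\psi(z)\qquad\forall z\in C\cap\mathbb B(\bar y,\varepsilon),\tag{9}$$

$$\|\nabla_xf(x,z)-\nabla_xf(x,\bar y)\|\le\frac1{2\kappa}\qquad\forall x\in\mathbb B(\bar x,\varepsilon)\ \ \forall z\in\mathbb B(\bar y,\varepsilon).\tag{10}$$

Given $y\in C\cap\mathbb B(\bar y,\varepsilon/2)$, let $(x',y')$ be a point of $\operatorname{gr}S$ nearest to $(\bar x,y)$. Then

$$\|x'-\bar x\|+\|y'-y\|=\rho(y)\le\|y-\bar y\|\le\varepsilon/2,$$

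so $x'\in\mathbb B(\bar x,\varepsilon)$ and $y'\in C\cap\mathbb B(\bar y,\varepsilon)$. The function $f(\cdot,y')-f(\cdot,\bar y)$ equals $\psi(y')$ at $\bar x$, and it is nonpositive at $x'$ because $y'\in S(x')$. The mean value theorem and (10) therefore give $\kappa\psi(y')\le\frac12\|x'-\bar x\|$. Together with the triangle inequality and (9), this yields

$$\|x'-\bar x\|=\rho(y)-\|y'-y\|\le\rho(y')\le\kappa\psi(y')\le\tfrac12\|x'-\bar x\|.$$

Hence $x'=\bar x$. It follows that $y'\in S(\bar x)$ and $d(y,S(\bar x))\le\|y'-y\|=\rho(y)\le\kappa\psi(y)$. $\square$

### 3.3 The comparison theorem

Consider the following assumptions at $(\bar x,\bar y)$:

$$\text{LICQ and SSOSC hold at }\bar y,\tag{11}$$

$$\#I<m.\tag{12}$$

These are conditions (14) and (15) of [6]. The third condition imposed there, $\nabla_yf(\bar x,\bar y)\ne0$, will not be needed. The next statement therefore contains Theorem 3.12 of [6].

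**Theorem 3.3.** *Let $(\bar x,\bar y)\in\operatorname{gr}S$ satisfy (11).*

1. *$M$ has the Aubin property at $(0,\bar x,\bar y)$. In particular, it is calm there.*
2. *If (12) holds as well, then VFCQ fails at $(\bar x,\bar y)$, and the lower level problem has no uniformly weak sharp minimum around $(\bar x,\bar y)$.*

*Proof.* 1. With $c,r,\mathcal W$ from Proposition 3.1, choose $0<\delta<cr/2$ such that $\mathbb B(0,\delta)\times\mathbb B((\bar x,\bar y),\delta)\subseteq\mathcal W$. Let $v,w\in\mathbb B(0,\delta)$ and $(x,y)\in M(v)\cap\mathbb B((\bar x,\bar y),\delta)$. Let $z$ minimize $f(x,\cdot)-\langle w,\cdot\rangle$ on the compact set $C\cap\mathbb B(y,r)$, which contains $y$. By (7),

$$\langle v,z-y\rangle+c\|z-y\|^2\le f(x,z)-f(x,y)\le\langle w,z-y\rangle.$$

Hence $\|z-y\|\le c^{-1}\|w-v\|<r$. Thus $z$ is a local minimizer on $C$, and $(x,z)\in M(w)$ by (5). We conclude that $d((x,y),M(w))\le c^{-1}\|w-v\|$.

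2. Each of the two properties implies (8): VFCQ by Proposition 3.2, and a uniformly weak sharp minimum by putting $x=\bar x$ in its definition. So assume (8). By (7) at $(0,\bar x,\bar y)$, the point $\bar y$ is isolated in $S(\bar x)$. Hence $d(y,S(\bar x))=\|y-\bar y\|$ for $y$ near $\bar y$. Now (8) shows that $\bar y$ is a local minimizer of $f(\bar x,\cdot)-\langle w,\cdot\rangle$ on $C$ whenever $\|w\|\le\alpha$. By (5),

$$\mathbb B(-\nabla_yf(\bar x,\bar y),\alpha)\subseteq N_C(\bar y).\tag{13}$$

But by (6) and (12), $N_C(\bar y)$ lies in the span of fewer than $m$ vectors, so it contains no ball. This is a contradiction. $\square$

The proof of the theorem is now complete. Inclusion (13) is the classical description of a sharp minimum (cf. [2]), and it also identifies the exceptional case exactly.

**Corollary 3.4.** *Let $\bar y$ be isolated in $S(\bar x)$, as is the case under (11). Then the following are equivalent:*

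1. *VFCQ holds at $(\bar x,\bar y)$.*
2. *The lower level problem has a uniformly weak sharp minimum around $(\bar x,\bar y)$.*
3. *$-\nabla_yf(\bar x,\bar y)\in\operatorname{int}N_C(\bar y)$.*

*If LICQ holds at $\bar y$, they are also equivalent to: $\#I=m$ and $\bar\lambda_i>0$ for all $i\in I$.*

*Proof.* The derivation of (13) used (11) only to know that $\bar y$ is isolated. So each of 1 and 2 implies 3.

Conversely, assume 3. Then there is some $\alpha>0$ with $\mathbb B(-\nabla_yf(x,\bar y),\alpha)\subseteq N_C(\bar y)$ for all $x$ near $\bar x$. For such $x$, convexity gives

$$f(x,y)-f(x,\bar y)\ge\langle\nabla_yf(x,\bar y),y-\bar y\rangle\ge\alpha\|y-\bar y\|\qquad\forall y\in C.$$

Hence $S(x)=\{\bar y\}$, and 2 follows. If moreover $(x,y)\in K(u)$, then $d((x,y),\operatorname{gr}S)\le\|y-\bar y\|\le u/\alpha$, which proves 1. The last assertion follows from (6) and the linear independence of the active gradients. $\square$

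## 4 A discrete obstacle problem

The application studied in [6] is

$$\min\Big\{\tfrac12\|y-y^d\|^2+\tfrac\gamma2\|x\|^2\ \Big|\ y\in S(x)\Big\},\qquad S(x):=\arg\min_{y\in\mathbb R^m_+}\{\langle y,Ay\rangle-\langle Bx,y\rangle\}.\tag{14}$$

Here $\gamma>0$, $y^d$ is a desired state, $B$ is an $m\times n$ matrix, and $A$ is symmetric and positive definite. Condition (11) holds at every $(\bar x,\bar y)\in\operatorname{gr}S$, so $M$ always has the Aubin property at $(0,\bar x,\bar y)$. By Corollary 3.4, VFCQ holds precisely when $\bar y=0$ and all components of $B\bar x$ are negative.

Henrion and Surowiec also reduce (14) to a quadratic program by means of M-stationarity conditions ([6], Th. 4.2). This result has a direct proof as well: one determines the cheapest control for each state. The idea is that of Christof and Wachsmuth ([3], Sections 4 and 5), who treat the continuous obstacle problem.

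**Theorem 4.1.** *In (14), let $A_{ij}\le0$ for $i\ne j$, and let $B=\binom{I_n}{0}$ with $n\le m$. Denote by $A^{(1)}$ the first $n$ rows of $A$ and by $A^{(2)}$ the remaining ones. Then $(\bar x,\bar y)$ is a global solution of (14) if and only if $\bar x=2A^{(1)}\bar y$ and $\bar y$ solves*

$$\min\Big\{\tfrac12\|y-y^d\|^2+2\gamma\|A^{(1)}y\|^2\ \Big|\ y\in\mathbb R^m_+,\ A^{(2)}y=0\Big\}.\tag{15}$$

*Proof.* The relation $y\in S(x)$ means that $y\ge0$ and $2Ay\ge Bx$, with $2(Ay)_i=(Bx)_i$ whenever $y_i>0$. If $y_i=0$, the sign condition on $A$ gives $(Bx)_i\le2(Ay)_i\le0$. So for every $i$,

$$2(Ay)_i=(Bx)_i\qquad\text{or}\qquad|2(Ay)_i|<|(Bx)_i|.$$

The indices $i>n$ give $A^{(2)}y=0$. The indices $i\le n$ give $\|2A^{(1)}y\|\le\|x\|$, with equality only for $x=2A^{(1)}y$. Conversely, every feasible point $y$ of (15) belongs to $S(2A^{(1)}y)$.

Thus the attainable states are exactly the feasible points of (15), and each of them has the unique cheapest control $2A^{(1)}y$. Inserting this control into the objective of (14) gives (15). $\square$

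## 5 Conclusions

For the smooth convex lower level problem (2), the comparison theorem of [6] comes down to two orders of growth. LICQ and SSOSC provide quadratic growth, which suffices for the Aubin property of $M$ (Prop. 3.1, Th. 3.3). VFCQ demands linear growth (Prop. 3.2), which an isolated solution satisfying LICQ has only at a corner of $C$ with strictly positive multipliers (Cor. 3.4). As in Theorem 3.12 of [6], the negative assertion concerns VFCQ. It does not rule out partial calmness for a particular upper level objective.
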